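# Closed-loop Differentiable-by-design MPC for Locally Controllable Analytic Plants with Invertible Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based tuning of nonlinear Model Predictive Control (MPC) calls for a differentiable controller, yet some plants admit no continuous stabilizing state feedback. We show that this obstruction disappears when the proximal anchor becomes a controller state and is padded with a small closed loop. We consider discrete-time plants that are analytic with invertible state Jacobian at the set-point, and that can be steered there locally in a fixed number of steps with small inputs. We assume no controllability of the linearization and no constraint qualification or second-order condition at the MPC solutions.

For these plants we construct a proximal barrier MPC, updated every $L$ steps for a fixed $L$. For every compact set of strictly feasible initial plans, every box of cost parameters, and all sufficiently small disturbances, each program it solves has a unique, nondegenerate minimizer. The closed loop is smooth, satisfies the constraints, and is input-to-state stable. Its parameter sensitivities are bounded uniformly over the infinite horizon. On compact sets of initial states that can be steered to the set-point strictly inside the constraints, the only discontinuous operation needed is one choice among $n+1$ smooth initializations, where $n$ is the state dimension. This number is optimal in general.

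## I. Introduction

Policy optimization tunes the parameters of an MPC controller by differentiating its closed-loop cost [2]–[4]. The derivatives come from the nonlinear program (NLP) solved online, and classical theory provides them only where this program is nondegenerate. A designer can rarely certify this for every state and parameter that tuning will visit.

Zuliani, Balta, and Lygeros [1] proposed obtaining differentiability by design. They regularize the NLP around an anchor placed at a nominal solution, and obtain a surrogate derivative under a constant rank condition and strict complementarity. Their construction concerns one NLP near one solution. They leave both loss of feasibility and convergence of policy optimization to future work.

We ask whether the *entire closed loop* can be made differentiable by design while keeping feasibility and stability. For a memoryless, time-invariant controller the answer is no: there is a two-state polynomial plant that MPC stabilizes but no continuous state feedback does [5].

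An anchor, however, can carry memory. The usual warm start shifts the previous plan and pads it with zeros. If the linearization is uncontrollable, this padding leads straight to a degenerate point. We pad instead with a small trajectory that leaves the set-point, returns to it, and has a controllable linearization. Its amplitude shrinks geometrically and grows again when a disturbance is observed.

For analytic, locally invertible plants that are locally null controllable in a fixed number of steps (Assumptions 1 and 2), we prove the following.

1. A family of such loops shrinking to zero always exists (Proposition 1).
2. From strictly feasible initial plans and under small disturbances, the anchored MPC solves only nondegenerate programs. It is recursively feasible and input-to-state stable for all cost parameters in a given box (Theorem 1).
3. In the same setting, the closed-loop parameter sensitivities are bounded for all time, even for plants that no controller can stabilize with a finite linear gain (Theorem 2). Projected stochastic gradient tuning of a finite-horizon cost has only stationary limit points, and every iterate is a feasible controller (Corollary 1).
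4. On compact subsets of the strictly feasible null controllable region, $n+1$ smooth initializations give a nearly optimal nominal cost. In general, fewer do not even give feasibility (Theorem 3).

#### Related work

The barrier smoothing of [3] handles active-set changes, but its guarantees need linear independence and second-order conditions. The convergence theorem of [2] needs a locally Lipschitz, definable MPC law. Barrier MPC goes back to [8], and [9] gives a stabilizing iteration scheme for linear plants.

Suboptimal MPC already treats the warm start as a state [10], [11], and our Lyapunov argument follows that tradition. Those results concern set-valued controllers and give no derivatives. The analyses of real-time schemes in [12], [13] assume a strongly regular or Lipschitz solution map, which fails in Example 1 below.

Linearizing along a nontrivial loop is the idea behind Coron's return method [14] and Sontag's generic loops [16]. Nonsingular inputs also underlie the predictive Newton scheme of [20], and periodically updated Hölder controllers for driftless systems appear in [19]. For general continuous-time systems, Coron's stabilization theorem [15] assumes that null controls can be selected continuously. In our setting, Proposition 1 derives such a selection from controllability. Its first two steps are local versions of arguments known from [17] and [18], and the third applies curve selection. The bound $n+1$ uses the covering argument familiar from motion planning [21].

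#### Notation

Smooth means $C^\infty$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger$ for the pseudoinverse. The positive constants $c$ and $C$ may change from line to line.

## II. Problem statement

Consider the plant
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\tag{1}$$
where $f$ is smooth, $f(0,0)=0$, and the state is measured. The pair $y=(x,u)$ must stay in
$$\mathcal Y=\{y: g_i(y)<0,\ i=1,\dots,n_g\}.$$
The functions $g_i$ are smooth. The set $\mathcal Y$ is bounded and contains the origin, but need not be convex.

The stage cost $\ell_\theta(y)$ is smooth in $(\theta,y)$, nonnegative, and zero at $y=0$. It may be nonconvex and have flat directions. The parameter $\theta$ ranges over a compact box $\Theta$.

Let $F_k(x,U)$ be the state reached from $x$ after $k$ undisturbed steps with inputs $U$, and let $E_k(U)=F_k(0,U)$.

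**Assumption 1.** The map $f$ is real analytic near $(0,0)$, and $\nabla_xf(0,0)$ is invertible.

**Assumption 2.** There is an integer $N_0$ such that, for every $\varepsilon>0$, each $x$ in some neighborhood of the origin admits $U$ with $|U|<\varepsilon$ and $F_{N_0}(x,U)=0$.

Assumption 1 holds for the exact sampling of any analytic differential equation at an equilibrium. Assumption 2 is the usual requirement of MPC with a terminal equality constraint [6, Ch. 2]. For a stage cost that is positive definite in $(x,u)$, it says that the problem is feasible near the origin and that its value function is continuous at the origin.

A *plan* of length $k$ is a sequence $(y_0,\dots,y_{k-1})$ in $\mathcal Y$ with $x_{t+1}=f(y_t)$ for $t<k-1$ and $f(y_{k-1})=0$. For $\mu>0$ and any finite sequence $z=(y_t)$, define
$$V_\theta(z)=\sum_t\Big(\ell_\theta(y_t)+\mu|y_t|^2\sum_{i=1}^{n_g}\frac{1}{-g_i(y_t)}\Big),$$
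with $V_\theta(z)=\infty$ if some $y_t\notin\mathcal Y$. For sequences of length $N$, let
$$h(z)=\operatorname{col}\big(x_0,\ x_1-f(y_0),\ \dots,\ x_{N-1}-f(y_{N-2}),\ -f(y_{N-1})\big),$$
and let $Dx=\operatorname{col}(x,0,\dots,0)$. The barrier MPC problem at the state $x$ is
$$\operatorname*{minimize}_z\ V_\theta(z)\quad\text{subject to}\quad h(z)=Dx.\tag{$P_1$}$$

We seek a regularization of $(P_1)$ whose closed loop is smooth, feasible, and stable for every $\theta\in\Theta$, and whose sensitivities do not grow with time.

## III. Preliminaries on degenerate MPC problems

**Definition 1.** A Karush–Kuhn–Tucker (KKT) point of an equality-constrained NLP is *nondegenerate* if the constraint Jacobian has full row rank (LICQ) and the Hessian of the Lagrangian is positive definite on its kernel.

**Lemma 1** ([7]). *At a nondegenerate KKT point of a smooth parametric NLP, the KKT matrix is invertible. The point and its multiplier extend to a smooth branch of KKT points, whose derivative solves the linearized KKT equations.*

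The barrier removes the issue of strict complementarity from $(P_1)$. It does not remove the following obstruction.

**Example 1** ([5]). Let $f(x,u)=(x^1+u,\ x^2+u^3)$, where $x=(x^1,x^2)$. No continuous state feedback $u(x)$ asymptotically stabilizes this plant.

At $x=0$ the solution of $(P_1)$ is $z=0$. The Jacobian of the terminal state with respect to the inputs has columns $(1,3u_t^2)$. For $N\ge2$ its rank is one at $z=0$ and two at points arbitrarily close by. Hence LICQ and the constant rank condition of [1] both fail at the set-point, however long the horizon. ∎

## IV. Regularization of the MPC

**Definition 2.** A *loop* is a plan that starts at the origin. A loop of length $L$ with inputs $U$ is *regular* if $\nabla E_L(U)$ has rank $n$.

**Proposition 1.** *Under Assumption 1, the following are equivalent.*

1. *Assumption 2 holds.*
2. *For some $L$ there is an analytic curve $\gamma(s)$, $s\in[0,\hat s]$, of loops of length $L$, such that $\gamma(0)=0$ and $\gamma(s)$ is regular for $s>0$.*
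3. *For some $L$ there is a continuous map $x\mapsto U_x$ near the origin with $U_0=0$ and $F_L(x,U_x)=0$.*

*In this case there is an integer $a\ge0$ such that the inputs $U(s)$ of $\gamma(s)$ satisfy*
$$\|\nabla E_L(U(s))^\dagger\|\le Cs^{-a},\qquad 0<s\le\hat s.\tag{2}$$

*Proof.* See Appendix A. ∎

Fix such a curve. Set $b=2a+2$ and take $N=ML$ with $M\ge2$, so that a plan of length $N$ consists of $M$ *blocks* of $L$ stages. Wherever $\nabla h(z)$ has full row rank, define the smooth function
$$\kappa(z)=\|\nabla h(z)^\dagger\|_F .$$
Given an anchor $\bar z$ and $\rho>0$, the regularized problem is
$$\operatorname*{minimize}_z\ V_\theta(z)+\frac{\rho\,\kappa(\bar z)}{2}|z-\bar z|^2\quad\text{subject to}\quad h(z)=Dx.\tag{$P_2$}$$
The proximal weight grows as the anchor approaches a point where LICQ fails.

**Proposition 2.** *Let $v>0$ and let $\Theta'\supset\Theta$ be bounded and open. There are constants $\bar\rho$ and $C$ such that the following holds for all $\rho\ge\bar\rho$. Let $\mathcal D$ be the open set of triples $(x,\bar z,\theta)$ for which $\theta\in\Theta'$, $V_\theta(\bar z)<v$, $\nabla h(\bar z)$ has full row rank, and*
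$$\omega:=\rho\,\kappa(\bar z)^2\,|Dx-h(\bar z)|<1 .$$
*On $\mathcal D$, problem $(P_2)$ has a unique global minimizer $z=\mathcal T(x,\bar z,\theta)$. This minimizer is nondegenerate, and $\mathcal T$ is smooth.*

*Write $\kappa=\kappa(\bar z)$, $\alpha=1/(\rho\kappa)$, and $G=|\nabla V_\theta(\bar z)|$. Then $z$ and its multiplier $\lambda$ satisfy*
$$V_\theta(z)+\frac{|z-\bar z|^2}{2\alpha}\le V_\theta(\bar z)+C\alpha\omega,\tag{3}$$
$$|z-\bar z|\le C\alpha(G+\omega),\qquad|\lambda|\le C\kappa(G+\omega),\qquad\|\nabla h(z)^\dagger\|\le2\kappa.\tag{4}$$
*The Hessian of the Lagrangian lies between $I/(2\alpha)$ and $2I/\alpha$.*

*Proof.* See Appendix B. ∎

As noted in [1], a full proximal term biases the derivative of the original solution map. Here $(P_2)$ defines the controller, so its derivative is the one needed for tuning. Repeating the step also removes the bias at nondegenerate solutions.

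**Proposition 3.** *Let $\rho\ge\bar\rho$ and $\theta\in\Theta'$. Let $z^*$ be a KKT point of $(P_1)$ that satisfies LICQ and $V_\theta(z^*)<v$. Then $\mathcal T(x,z^*,\theta)=z^*$.*

*If $z^*$ is nondegenerate, the iterates of $\mathcal T(x,\cdot,\theta)$ from any fixed anchor sufficiently near $z^*$ converge to $z^*$. Their derivatives in $(x,\theta)$ converge to that of the solution branch of $(P_1)$.*

*Proof.* See Appendix C. ∎

We can now define the controller. Choose an integer $q\ge1$, an amplitude $s_0>0$, and a plan $\zeta$ of length $N-L$ that starts at $x_0$. Set $\bar z_0=(\zeta,\gamma(s_0))$. At each time $t=kL$, proceed as follows.

1. Starting from $\bar z_k$, apply $\mathcal T(x_{kL},\cdot,\theta)$ a total of $q$ times. Call the result $z_k$.
2. Apply the first $L$ inputs of $z_k$. Collect the observed errors $w_t=x_{t+1}-f(x_t,u_t)$ in a vector $W_k$.
3. With $S$ denoting deletion of the first block, set
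$$s_{k+1}=\big((s_k/2)^{2b}+|W_k|^2\big)^{1/(2b)},\qquad \bar z_{k+1}=\big(Sz_k,\ \gamma(s_{k+1})\big).\tag{5}$$

The controller has a finite-dimensional memory and a clock modulo $L$. Since $s_k>0$ for all $k$, the update (5) is smooth. From now on, $y_t$ denotes the closed-loop state and input.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal Z$ be a compact set of plans of length $N-L$. For every sufficiently large $\rho$ and every $q\ge1$, there are $\bar s,\bar w,C>0$ and $\beta\in(0,1)$ such that the following holds whenever $\theta\in\Theta$, $\zeta\in\mathcal Z$, $0<s_0\le\bar s$, and $\sup_t|w_t|\le\bar w$.*

1. *Every instance of $(P_2)$ met in closed loop has a unique global minimizer. It is nondegenerate and depends smoothly on the state, the anchor, and $\theta$.*
2. *For all $t$ we have $y_t\in\mathcal Y$ and*
$$|y_t|\le C\beta^t\big(|\zeta|+s_0\big)+C\max_{\tau<t}\beta^{t-\tau}|w_\tau|^{1/b}.\tag{6}$$
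3. *If $w=0$, then $\sum_{t\ge0}\ell_\theta(y_t)\le V_\theta(\zeta)+Cs_0^2$.*

*Proof.* See Appendix D. ∎

The initial plan need not be optimal or satisfy LICQ. By Assumption 2, it can be chosen small when $x_0$ is small and $N-L\ge N_0$. The bound $\bar w$ depends on the design data, including $\mathcal Z$, $\mu$, $\rho$, and $q$.

## V. Differentiating the closed loop

By Theorem 1, every $y_t$ is a smooth function of $\theta$. Its derivative follows from Lemma 1 and the chain rule, with the anchor propagated along with the state.

Stability does not by itself bound this derivative. When the linearization is uncontrollable, $\kappa(\bar z_k)$ tends to infinity as the closed loop converges. The next theorem shows that the sensitivities nevertheless stay bounded.

**Theorem 2.** *In the setting of Theorem 1, after reducing $\bar w$ if necessary, there is $C$ such that*
$$\sup_{t\ge0}\|\nabla_\theta y_t\|\le C$$
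*for all admissible $\theta$, $\zeta$, $s_0$, and $w$. The derivative is taken with $\zeta$, $s_0$, and $w$ fixed.*

*Proof.* See Appendix E. ∎

Fix $s_0$, and let $(\zeta,w)$ be random, with admissible values and a law that does not depend on $\theta$. For a smooth performance measure $\phi$, define
$$J_T(\theta)=\mathbb E\Big[\frac1T\sum_{t<T}\phi(y_t)\Big].$$

**Corollary 1.** *In the setting of Theorem 2:*

1. *$J_T$ is smooth. The gradient computed along one sampled trajectory is unbiased and is bounded by a constant independent of $T$.*
2. *For every $\delta\in(0,1)$, the cost $\mathbb E\sum_{t\ge0}\delta^t\phi(y_t)$ is continuously differentiable in $\theta$.*
3. *Run projected stochastic gradient descent on $J_T$ over $\Theta$, with independent samples and positive steps that are square summable but not summable. Almost surely, the values converge and every limit point is stationary over $\Theta$. Theorem 1 applies to every iterate.*

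*Proof.* See Appendix F. ∎

## VI. Choosing the initial anchor

Let $\mathcal X$ be the set of states from which some undisturbed trajectory stays in $\mathcal Y$ and satisfies $x_t\to0$. No controller can solve the constrained regulation problem from outside $\mathcal X$. For $x\in\mathcal X$, let $J^*_\theta(x)$ be the infimum of $\sum_t\ell_\theta(y_t)$ over these trajectories.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $K\subset\mathcal X$ be compact, let $\theta^\circ\in\Theta$, and let $\bar J$ be continuous on $K$ with $\bar J>J^*_{\theta^\circ}$. Then there exist:*

- *a horizon $N$, a barrier weight $\mu$, and a compact set $\mathcal Z$ of plans of length $N-L$;*
- *open sets $O_0,\dots,O_n$ that cover $K$;*
- *smooth maps $\zeta_i:O_i\to\mathcal Z$ such that $\zeta_i(x)$ starts at $x$,*

*with the following property. For sufficiently small $s_0$ and all $x\in K\cap O_i$, the controller of Theorem 1 with parameter $\theta^\circ$ and initial plan $\zeta_i(x)$ has undisturbed cost at most $\bar J(x)$.*

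*For every $n\ge1$ there is a linear plant with nonconvex constraints for which $n$ such sets cannot even ensure feasibility.*

*Proof.* See Appendix G for the construction and Example 4 for the lower bound. ∎

Thus the controller needs only one discontinuous decision, the choice of $i$ at time zero.

## VII. Examples

**Example 2** (Continuation of Example 1). The inputs $U(s)=(s,-s,0)$ generate a loop of length three, and
$$\nabla E_3(U(s))=\begin{bmatrix}1&1&1\\3s^2&3s^2&0\end{bmatrix}$$
has Gram determinant $18s^4$. We may therefore take $L=3$, $a=2$, and $b=6$. Theorems 1 and 2 give a smooth stabilizing MPC with bounded parameter sensitivities, although the plant has no continuous stabilizing state feedback. ∎

**Example 3** (The Hölder gain is necessary). Let $f(x,u)=2x+u^3$. The inputs $(s,-2^{1/3}s)$ generate regular loops, so our results apply.

Take $x_0=0$, $w_0=\varepsilon>0$, and $w_t=0$ afterwards. Under any controller,
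$$x_{t+1}=2^t\Big(\varepsilon+\sum_{\tau\le t}2^{-\tau}u_\tau^3\Big).$$
A bounded state therefore requires $\sup_t|u_t|\ge(\varepsilon/2)^{1/3}$. Hence the exponent $1/b$ in (6) cannot be replaced by one.

Moreover, a finite-dimensional controller that is continuously differentiable at an equilibrium with $x=u=0$ leaves the unstable mode of the linearization unchanged. This is why $s_k$ approaches zero without reaching it. ∎

**Example 4** ($n+1$ initializations are necessary). Let $\Omega=[10,20]^n$. Choose finitely many points of $\Omega$ such that every point of $\Omega$ is within $1/2$ of one of them. Surround these points by open balls of radius at most $1/2$ with disjoint closures, which we call *gates*.

Consider $f(x,u)=\varepsilon x+u$ with $|u|<1$, and let $K=\Omega/\varepsilon$. The state must lie in a gate, in the open unit ball, or in the open ball with center $(15/\varepsilon)(1,\dots,1)$ and radius $6\sqrt n/\varepsilon$. The last ball contains $K$. For small $\varepsilon$, all these balls are disjoint, and the last two are at distance more than one from $\Omega$. Their union is the set where the product of their defining quadratics is negative.

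From any $x\in K$, one can move to the center of a gate and then to the origin. Thus $K\subset\mathcal X$. Conversely, every admissible first input leads into a gate.

Suppose that $n$ open sets $O_i$ cover $K$ and that an admissible first input is continuous on each $K\cap O_i$. Along a path in $K\cap O_i$ the gate cannot change, so $\varepsilon x$ stays within $3/2$ of its center. No such path joins opposite faces of $K$.

Take a fine cubic grid in $K$. Color each grid point by a set $O_i$ containing a ball around it whose radius exceeds the cell diameter. The Hex theorem [22] states that every $n$-coloring of this grid has a monochromatic chain of neighboring points joining two opposite faces. This chain gives a path of the kind just excluded.

The example also shows that some restriction on disturbances is needed. No continuous controller, whatever its memory, can recover from a disturbance that scatters the state over all of $K$, although a discontinuous controller can. ∎

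## VIII. Conclusion

For analytic plants with locally invertible dynamics, the controllability assumption of terminal-constrained MPC already permits a differentiable controller. Padding the anchor with regular loops and scaling the proximal weight by $\kappa$ make every program nondegenerate. Under small disturbances, the resulting closed loop is feasible and stable, and its parameter sensitivities are bounded for all time.

The curve $\gamma$ must be found offline, and our bounds on $\rho$ and $\bar w$ are not explicit. We have not treated plants that can reach the set-point only asymptotically.

## Appendix

We use the following facts throughout. They hold uniformly for $\theta$ in bounded sets.

The sublevel sets of $V_\theta$ lie in compact subsets of $\mathcal Y^N$, because the barrier diverges at the boundary of $\mathcal Y$. The origin minimizes $V_\theta$ for every $\theta$, so $\nabla V_\theta(0)=0$. The barrier also gives $H:=\nabla^2V_\theta(0)\succeq cI$. Hence, on each compact subset of $\mathcal Y^N$,
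$$c|z|^2\le V_\theta(z)\le C|z|^2,\tag{7}$$
$$|\nabla V_\theta(z)|+\|\nabla_\theta\nabla V_\theta(z)\|+\|\nabla^2V_\theta(z)-H\|\le C|z|.\tag{8}$$
Finally, $\nabla h$ is bounded on $\mathcal Y^N$, so $\kappa\ge c$.

### A. Proof of Proposition 1

The implication 3) ⇒ 1) is immediate. Steps 1–3 prove 1) ⇒ 2), and Step 4 proves 2) ⇒ 3).

*Step 1: some $E_k$ has rank $n$ arbitrarily close to zero.* For each $k$, work on a product of balls around the origin on which $F_k$ is analytic and $\nabla_xF_k$ is invertible. By analyticity, $\nabla E_k$ attains its maximal rank $r_k$ on a dense open set, and $r_k$ does not depend on the ball. Choose $k$ with $r_k=r:=\max_jr_j$, and suppose that $r<n$.

Pick $U^*$ at which $\nabla E_k$ has rank $r$. Near $U^*$, the image of $E_k$ is an analytic manifold $\mathcal S$ of dimension $r$.

For input sequences $U^-$ of length $k+1$ in a small ball, consider
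$$(U^-,U)\mapsto F_k\big(E_{k+1}(U^-),U\big)=E_{2k+1}(U^-,U).$$
This map is analytic on a connected neighborhood of the origin containing $(0,U^*)$, so its rank there is at most $r$. It restricts to $E_k$ when $U^-=0$, so its rank is exactly $r$ near $(0,U^*)$. By the constant rank theorem, its local image is a manifold of dimension $r$. This manifold contains $\mathcal S$ locally, so the two coincide near $E_k(U^*)$.

Let $\mathcal S_0$ be the preimage of $\mathcal S$ under the local diffeomorphism $F_k(\cdot,U^*)$. It is an analytic manifold of dimension $r$ through the origin, and it contains $E_{k+1}(U^-)$ for all small $U^-$. It therefore also contains $E_k(U)=E_{k+1}(0,U)$ for all small $U$. Since $E_k$ has rank $r$ on a dense set, its image contains relatively open subsets of $\mathcal S_0$ arbitrarily near the origin.

Write $\mathcal S_0=\{\psi=0\}$ locally, with $\psi$ analytic. The identity $f(E_k(U),u)=E_{k+1}(U,u)$ shows that $\psi\circ f$ vanishes on a nonempty open subset of a small connected neighborhood of the origin in $\mathcal S_0\times\mathbb R^m$. By analyticity it vanishes on that whole neighborhood. Thus $f(\cdot,u)$ maps $\mathcal S_0$ locally into itself for small $u$.

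Since $\nabla_xf(0,0)$ is invertible, it restricts to an isomorphism of the tangent space of $\mathcal S_0$. For small $u$ and small $x^+\in\mathcal S_0$, the implicit function theorem on $\mathcal S_0$ gives a small solution $x\in\mathcal S_0$ of $f(x,u)=x^+$. By local invertibility, this is the only small solution in $\mathbb R^n$.

Going backward $N_0$ steps from the origin, we find that every small state that can be steered to zero in $N_0$ steps with small inputs lies in $\mathcal S_0$. This contradicts Assumption 2. Hence $r=n$.

*Step 2: there are arbitrarily small regular loops.* Take a small $U$ with $\operatorname{rank}\nabla E_k(U)=n$. Assumption 2 gives a small $U^+$ that steers $E_k(U)$ to the origin. The inputs $(U,U^+)$ generate a loop of length $L=k+N_0$. Its Jacobian with respect to $U$ is $\nabla_xF_{N_0}\nabla E_k(U)$, which has rank $n$.

*Step 3: the curve.* By Step 2, the origin lies in the closure of the semianalytic set
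$$\mathcal R=\{U\text{ near }0:\ E_L(U)=0,\ \det(\nabla E_L\nabla E_L^\top)(U)>0\}.$$
The curve selection lemma [23] states that a point in the closure of a semianalytic set is the initial point of an analytic arc that lies in the set for $s>0$. The arc may be constant if the point belongs to the set. This gives $U(s)$, and hence $\gamma(s)$ for small $s$.

Along any curve as in 2), the determinant is analytic in $s$ and positive for $s>0$. It is therefore at least $cs^{2a}$ for some integer $a$. Since all singular values are bounded above, (2) follows.

*Step 4: a continuous selection.* For small $x\ne0$, let $s=|x|^{1/(2a+2)}$ and $B=\nabla E_L(U(s))$. Consider
$$\eta\mapsto\eta-F_L\big(x,U(s)+B^\dagger\eta\big).$$
Its value at $\eta=0$ has norm at most $C_1|x|$. On the ball $|\eta|\le2C_1|x|$, its Jacobian is $(B-\nabla_UF_L)B^\dagger$, whose norm is at most $Cs^{-2a}|x|=Cs^2\le1/4$.

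The map therefore has a unique fixed point in this ball, and that point is interior. It is smooth in $x$ by the implicit function theorem. The inputs $U_x=U(s)+B^\dagger\eta$ steer $x$ to zero and satisfy $|U_x|\le Cs$. They extend continuously by $U_0=0$. ∎

### B. Proof of Proposition 2

Choose $R>0$ such that the closed balls $\mathcal B$ of radius $R$ around all anchors with $V_\theta(\bar z)<v$ lie in one compact subset of $\mathcal Y^N$. The first and second derivatives of $V_\theta$ and $h$ are bounded there. In particular, $G\le C$. The constants in this proof do not depend on $\rho$. Note that $\alpha\le C/\rho$.

*Step 1: a nearby feasible point.* Let $e=Dx-h(\bar z)$ and
$$\Psi(\eta)=h\big(\bar z+\nabla h(\bar z)^\dagger\eta\big)-h(\bar z)-\eta .$$
For $|\eta|\le2|e|$, the argument of $h$ is within $2\kappa|e|=2\alpha\omega$ of $\bar z$. It thus lies in $\mathcal B$ for large $\rho$. Taylor's theorem gives
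$$|\Psi(\eta)|\le C\kappa^2|e|^2\le C|e|/\rho\le|e|.$$
By Brouwer's theorem, the equation $\eta=e-\Psi(\eta)$ has a solution with $|\eta|\le2|e|$. It yields a feasible point $\hat z$ with $|\hat z-\bar z|\le2\alpha\omega$. The objective of $(P_2)$ at $\hat z$ is at most
$$V_\theta(\bar z)+2G\alpha\omega+C\alpha\omega^2.\tag{9}$$
A global minimizer exists by compactness of the sublevel sets, and (3) follows from (9).

*Step 2: estimates.* Let $z$ be any global minimizer and put $d=|z-\bar z|$. Since $V_\theta\ge0$, (3) gives $d^2\le2\alpha(v+C\alpha)$. Thus $z$ is interior to $\mathcal B$ for large $\rho$.

Combining $V_\theta(z)\ge V_\theta(\bar z)-Gd-Cd^2$ with (9) gives, for large $\rho$,
$$\frac{d^2}{4\alpha}\le Gd+2G\alpha\omega+C\alpha\omega^2 .$$
Hence $d\le C\alpha(G+\omega)$. It follows that
$$\|\nabla h(z)-\nabla h(\bar z)\|\le\frac{C}{\rho\kappa}\le\frac1{2\kappa}.$$
The smallest singular value of $\nabla h(\bar z)$ is at least $1/\kappa$. So LICQ holds at $z$, and $\|\nabla h(z)^\dagger\|\le2\kappa$. The multiplier satisfies
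$$|\lambda|\le2\kappa\,\big|\nabla V_\theta(z)+(z-\bar z)/\alpha\big|\le C\kappa(G+\omega).$$
This proves (4).

*Step 3: uniqueness and smoothness.* Throughout $\mathcal B$, and for large $\rho$,
$$\Big\|\nabla^2V_\theta+\sum_i\lambda_i\nabla^2h_i\Big\|\le C\kappa\le\frac1{4\alpha}.\tag{10}$$
This gives the Hessian bounds and nondegeneracy.

The Lagrangian with multiplier $\lambda$ is strongly convex on $\mathcal B$, stationary at $z$, and equal to the objective on feasible points. Hence $z$ is the only minimizer in $\mathcal B$. By Step 2, it is the only global minimizer.

For nearby data, Lemma 1 gives a smooth branch of KKT points. Their Lagrangians remain strongly convex on the corresponding balls, so these points are the global minimizers. Thus $\mathcal T$ is smooth. ∎

### C. Proof of Proposition 3

With anchor $z^*$, the point $z^*$ is a KKT point of $(P_2)$ with the same multiplier as in $(P_1)$. This multiplier satisfies $|\lambda|\le\kappa G$, so (10) holds. Step 3 of Appendix B gives $\mathcal T(x,z^*,\theta)=z^*$.

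Suppose that $z^*$ is nondegenerate. Let the columns of $Z$ be an orthonormal basis of $\ker\nabla h(z^*)$, and let $H^*$ be the Hessian of the Lagrangian of $(P_1)$. Differentiate the KKT equations of $(P_2)$ with respect to the anchor. The derivative of the proximal weight drops out because $z=\bar z$, and we obtain
$$A:=\nabla_{\bar z}\mathcal T=Z(I+\alpha Z^\top H^*Z)^{-1}Z^\top,\qquad\|A\|<1 .$$
The iteration is therefore a local contraction.

As in [25], the derivatives of the iterates satisfy $X_{j+1}=A_jX_j+B_j$, where $A_j\to A$ and $B_j\to B:=\nabla_{(x,\theta)}\mathcal T$. They converge to $(I-A)^{-1}B$. This is the derivative of the solution branch of $(P_1)$, because that branch consists of fixed points. ∎

### D. Proof of Theorem 1

We first record a property of shifted sequences.

**Lemma 2.** *Let $\xi_k$ be vectors with $M$ blocks. Let $p_k$ be the norm of the first block of $\xi_k$. Suppose that the first $M-1$ blocks of $\xi_{k+1}$ differ from $S\xi_k$ by at most $d_k$. Then, with $C$ depending only on $M$,*
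$$|\xi_k|^2\le C\sum_{j=0}^{M-1}\big(p_{k+j}^2+d_{k+j}^2\big).$$

*Proof.* Number the blocks from zero. After $j$ shifts, block $j$ becomes the first block. Its norm in $\xi_k$ is therefore at most $p_{k+j}+\sum_{i<j}d_{k+i}$. Square and sum over $j$. ∎

Fix a bounded open set $\Theta'\supset\Theta$, and let $v_0$ bound $V_\theta(\zeta)$ on $\Theta'\times\mathcal Z$. Apply Proposition 2 with $v=v_0+2$, and fix $\rho\ge\bar\rho$ and $q$. Constants may now depend on $\rho$ and $q$.

By (5),
$$|W_k|\le s_{k+1}^b,\qquad s_{k+1}\le s_k/2+|W_k|^{1/b}.\tag{11}$$
Hence $s_k\le\sigma:=\bar s+2(\sqrt L\,\bar w)^{1/b}$ for all $k$. We will take $\sigma\le\min\{1,\hat s\}$ small. The constants below do not depend on $\sigma$.

*Step 1: the anchors are regular.* Consider an anchor $\bar z\in\mathcal Y^N$ whose last block is $\gamma(s)$. To solve $\nabla h(\bar z)\,\delta z=\eta$, set the first $N-L$ input variations to zero and propagate the linearized dynamics. Then use (2) to choose the last $L$ input variations so that the terminal row holds. This gives a solution with $|\delta z|\le Cs^{-a}|\eta|$. Therefore
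$$\kappa(\bar z_k)\le Cs_k^{-a}.\tag{12}$$

*Step 2: one update.* Suppose that $z_k$ is a plan with $V_k:=V_\theta(z_k)\le v_0+3/2$. Let $p_k$ be the norm of its first block. Since $|\gamma(s)|\le Cs$,
$$V_\theta(\bar z_{k+1})\le V_k-cp_k^2+Cs_{k+1}^2 .$$

The anchor $\bar z_{k+1}$ satisfies the dynamics and the terminal constraint. Its only residual is the difference between the measured and predicted states at time $(k+1)L$, which is at most $C|W_k|$. By (11) and (12), the first problem of the update has
$$\omega\le Cs_{k+1}^{b-2a}=Cs_{k+1}^2.\tag{13}$$

For small $\sigma$, this problem lies in $\mathcal D$, and by (3) its solution has cost below $v$. Each later problem of the update has a feasible anchor that satisfies LICQ. These problems have $\omega=0$ and nonincreasing costs, so they also lie in $\mathcal D$.

Put $d_k=|z_{k+1}-\bar z_{k+1}|$. Sum (3) over the $q$ problems, and use $\alpha\le C$ and the Cauchy–Schwarz inequality. This gives
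$$V_{k+1}\le V_k-c\,(p_k^2+d_k^2)+Cs_{k+1}^2.\tag{14}$$

*Step 3: invariance.* The initial anchor is feasible and regular. Thus, for small $\sigma$, the first update is well defined and $V_0\le v_0+C\sigma^2\le v_0+1$.

Suppose that $V_k\le v_0+1$. If $CM\sigma^2\le1/2$, then (14) shows that Step 2 applies to the next $M$ updates. Summing (14) and using Lemma 2 and (7), we obtain a constant $c_1\in(0,1)$ such that
$$V_{k+M}\le(1-c_1)V_k+C\sum_{j=1}^Ms_{k+j}^2.\tag{15}$$
For small $\sigma$, the right side is at most $v_0+1$. Induction over the multiples of $M$ proves claim 1).

*Step 4: constraints and stability.* All planned stages lie in a fixed compact subset of $\mathcal Y$. The actual state and input at time $t$ differ from the planned ones by at most a constant times the disturbances since the last update. Hence $y_t\in\mathcal Y$ when $\bar w$ is small.

We have $V_0\le C(|\zeta|^2+s_0^2)$. Iterating (11) and (15), and using (14) between multiples of $M$, gives
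$$|z_k|+s_k\le C\beta_1^k\big(|\zeta|+s_0\big)+C\max_{j<k}\beta_1^{k-j}|W_j|^{1/b}\tag{16}$$
for some $\beta_1<1$. Here each geometric sum has been bounded by a maximum with a slightly larger rate. This implies (6).

*Step 5: performance.* If $w=0$, all anchors are feasible and each first block is executed exactly. By (3),
$$V_{k+1}\le V_k-\sum_{t=kL}^{kL+L-1}\ell_\theta(y_t)+V_\theta(\gamma(s_{k+1})).$$
Also $V_0\le V_\theta(\zeta)+V_\theta(\gamma(s_0))$. Since $s_k=2^{-k}s_0$ and $V_\theta(\gamma(s))\le Cs^2$, summing proves claim 3). ∎

### E. Proof of Theorem 2

Primes denote derivatives in a fixed unit direction of $\theta$. The amplitudes $s_k$ depend only on $s_0$ and $w$, so
$$\bar z_{k+1}'=(Sz_k',0).$$
Let $\Lambda_k=1+|z_k'|$ and $Q(\xi)=\frac12\xi^\top H\xi$. We will show that, near the origin, $Q(z_k')$ satisfies an approximate version of (14).

Let $r_k$ be the sum of $s_{k+1}$ and the largest norm among the anchor and the $q$ solutions of update $k+1$. By (3), (7), and (16),
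$$r_k\le C\beta_1^k+C\bar w^{1/b}.\tag{17}$$

*Step 1: the residual.* Consider any one of the $q$ problems of update $k+1$, with anchor $\bar z$, solution $z$, and residual $e=Dx-h(\bar z)$.

For the first problem, the nonzero block of $e$ is the difference between the disturbed and undisturbed $L$-step maps, evaluated at the initial state and inputs of $z_k$. Their Jacobians differ by at most $C|W_k|$, so $|e'|\le C|W_k|\Lambda_k$. For the other problems, $e$ vanishes identically. In all cases, (8) and (11)–(13) give
$$\kappa|e'|\le Cr_k\Lambda_k,\qquad G+\omega\le Cr_k.\tag{18}$$

*Step 2: the weight.* For a matrix $A$ of full row rank, let $\kappa^2=\operatorname{tr}(AA^\top)^{-1}$. Then
$$|(\kappa^2)'|=2\big|\operatorname{tr}\big((AA^\top)^{-2}AA'^\top\big)\big|\le2\kappa^3\|A'\|_F .$$
Hence $|(1/\kappa)'|\le\|A'\|_F$. Taking $A=\nabla h(\bar z)$ gives $|\alpha'|\le C|\bar z'|$, regardless of the size of $\kappa$.

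*Step 3: a bound for one problem.* Assume that $|\bar z'|\le C\Lambda_k$, which holds for the first problem. With $\nu=\alpha\lambda$, the KKT equations read
$$z-\bar z+\alpha\nabla V_\theta(z)+\nabla h(z)^\top\nu=0,\qquad h(z)=h(\bar z)+e .$$
Differentiating them gives
$$\mathcal Hz'-\bar z'+\chi+\nabla h(z)^\top\nu'=0,\tag{19}$$
$$\nabla h(z)(z'-\bar z')=\big(\nabla h(\bar z)-\nabla h(z)\big)\bar z'+e',\tag{20}$$
where
$$\mathcal H=I+\alpha\nabla^2V_\theta(z)+\sum_i\nu_i\nabla^2h_i(z),\qquad\chi=\alpha'\nabla V_\theta(z)+\alpha\,\partial_\theta\nabla V_\theta(z).$$

Proposition 2 gives $\frac12I\preceq\mathcal H\preceq2I$. Since $\alpha\kappa=1/\rho$, (4) and (18) give $|\nu|\le Cr_k$ and $\kappa|z-\bar z|\le Cr_k$. Together with (8) and Step 2, this yields
$$\|\mathcal H-I-\alpha H\|\le Cr_k,\qquad|\chi|\le Cr_k\Lambda_k.\tag{21}$$

Let $\pi$ be $\nabla h(z)^\dagger$ applied to the right side of (20). Then
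$$|\pi|\le2\kappa\big(C|z-\bar z||\bar z'|+|e'|\big)\le Cr_k\Lambda_k.\tag{22}$$
Put $\tilde z=\bar z'+\pi$ and $\mathcal N=\ker\nabla h(z)$. Equations (19) and (20) say that
$$z'-\tilde z\in\mathcal N,\qquad\mathcal Hz'-\bar z'+\chi\perp\mathcal N.\tag{23}$$
Taking the inner product of these two vectors gives
$$\tfrac12|z'-\tilde z|\le|\mathcal H\tilde z-\bar z'+\chi|.$$
Thus $|z'|\le C\Lambda_k$.

By induction, this bound and (21)–(23) hold for all $q$ problems. In particular,
$$\Lambda_{k+1}\le C\Lambda_k.\tag{24}$$
The same calculation at the initial update, where $\bar z_0'=0$ and $e=0$, gives $\Lambda_0\le C$.

*Step 4: dissipation.* Let $\xi$ minimize $Q(\xi)+|\xi-\tilde z|^2/(2\alpha)$ over $\tilde z+\mathcal N$. Comparing with $\tilde z$ and using $\alpha\le C$ gives
$$Q(\xi)+c|\xi-\tilde z|^2\le Q(\tilde z).\tag{25}$$
The optimality condition is $(I+\alpha H)\xi-\tilde z\perp\mathcal N$. Subtracting it from (23) gives
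$$(I+\alpha H)(z'-\xi)+(\mathcal H-I-\alpha H)z'+\pi+\chi\perp\mathcal N .$$
Since $z'-\xi\in\mathcal N$ and $H\succeq0$, (21) and (22) imply $|z'-\xi|\le Cr_k\Lambda_k$.

We may therefore replace $\xi$ by $z'$ and $\tilde z$ by $\bar z'$ in (25), at the cost of an error term:
$$Q(z')+c|z'-\bar z'|^2\le Q(\bar z')+Cr_k\Lambda_k^2 .$$
Sum this over the $q$ problems. The matrix $H$ has the same diagonal block at every stage, so shifting removes exactly the contribution of the first block to $Q$. Let $\hat p_k$ be the norm of the first block of $z_k'$, and let $\hat d_k=|z_{k+1}'-\bar z_{k+1}'|$. We obtain
$$Q(z_{k+1}')\le Q(z_k')-c\,(\hat p_k^2+\hat d_k^2)+Cr_k\Lambda_k^2 .$$

*Step 5: conclusion.* Sum over $M$ updates. Lemma 2, (24), and $H\succeq cI$ give a constant $c_2\in(0,1)$ such that
$$Q(z_{k+M}')\le(1-c_2)Q(z_k')+C\Big(\max_{0\le j<M}r_{k+j}\Big)\big(1+Q(z_k')\big).$$
The constants remain valid when $\bar w$ is reduced. By (17), we can choose $\bar w$ and $k_*$ so that $C\max_jr_{k+j}\le c_2/2$ for all $k\ge k_*$. For these $k$,
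$$Q(z_{k+M}')\le(1-c_2/2)\,Q(z_k')+c_2/2 .$$
The first $k_*+M$ terms are bounded by (24), so $\sup_k|z_k'|\le C$.

Within block $k$, the pair $y_t$ is a smooth function of $(z_k,W_k)$ with bounded derivatives. The theorem follows. ∎

### F. Proof of Corollary 1

For fixed $t$, the pair $y_t$ is a composition of smooth maps. The admissible values of $(\theta,\zeta,w_0,\dots,w_{t-1})$ form a compact set, so its $\theta$-derivatives of each order are bounded. We may therefore differentiate under the expectation. Theorem 2 bounds $\nabla_\theta\phi(y_t)$ uniformly in $t$. This proves 1), and 2) follows from uniform convergence of the differentiated series.

For 3) we use [24, Sec. 6], specialized to a smooth objective on a compact convex set. It states that, with unbiased bounded gradient estimates and the given steps, the values converge and all limit points are stationary almost surely, provided that the nonstationary values are dense in $\mathbb R$.

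A stationary point over the box $\Theta$ is a critical point of $J_T$ restricted to the relative interior of a face. By Sard's theorem on each of the finitely many faces, the stationary values have measure zero. ∎

### G. Proof of Theorem 3

Let $x\in K$. Take an admissible trajectory from $x$ with $x_t\to0$ and cost below $\bar J(x)$. Cut it at a late time, steer to the origin by Assumption 2, and append $\gamma(s)$ for a small $s>0$. The added stages can be made arbitrarily small. We thus obtain a plan whose cost under $\ell_{\theta^\circ}$ is still below $\bar J(x)$.

Because this plan ends with a regular loop, the Jacobian of its terminal state with respect to the inputs has rank $n$. The implicit function theorem extends it to a smooth family of plans on a small closed ball around $x$. After shrinking the ball, the costs stay below $\bar J$ by a positive margin on its intersection with $K$.

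Cover $K$ by the interiors of finitely many such balls. Pad all plans with zeros to a common length $N-L$ that is a multiple of $L$. They form a compact set $\mathcal Z$, on which the barrier is bounded. For small $\mu$ there is therefore $\varepsilon>0$ such that each of these plans starting at a point $x\in K$ satisfies $V_{\theta^\circ}\le\bar J(x)-\varepsilon$.

Take a triangulation of $\mathbb R^n$ and its barycentric subdivision. Choose it so fine that every open vertex star of the subdivision that meets $K$ lies in one of the balls. Let $O_i$ be the union of those stars that meet $K$ and are centered at barycenters of $i$-dimensional simplices. The sets $O_0,\dots,O_n$ cover $K$.

For fixed $i$, these stars are pairwise disjoint, because the vertices of a simplex of the subdivision come from faces of distinct dimensions. Choosing one family of plans on each star therefore defines a smooth map $\zeta_i:O_i\to\mathcal Z$.

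Claim 3) of Theorem 1 gives the cost bound as soon as $Cs_0^2\le\varepsilon$. ∎
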